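# MINIMAX TRACKING ERROR UNDER THE GUO–LJUNG–PRIOURET CONDITIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Guo, Ljung and Priouret bounded the tracking error of forgetting factor recursive least squares (RLS) using only moment bounds and square-root growth of the partial sums of the disturbances. After tuning, their bound on the squared error is proportional to a condition number κ of the regressors. We determine how far this factor can be lowered in the worst case over their model class. For two or more parameters, slow parameter variation and large κ, we prove that: (1) for optimally tuned RLS the exact order is $\sqrt\kappa$; (2) over all estimators the exact order is $\log\kappa$; (3) if the partial sums are measured in mean square, the optimal factor is asymptotic to $\pi^{-1}\log\kappa$ as $\kappa\to\infty$ and the range of adaptation gains shrinks to zero.

KEY WORDS Tracking; Least squares; Minimax lower bound; Condition number; Young integral

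## 1. INTRODUCTION

Let a parameter $\theta(t)\in\mathbb R^d$ drift and be observed according to

$$y(t)=\varphi^{\mathrm T}(t)\theta(t-1)+e(t),\qquad \theta(t)=\theta(t-1)+\gamma w(t),\qquad t\ge1 \tag{1}$$

The RLS estimate $\hat\theta=\hat\theta_\mu$ with gain $\mu\in(0,1)$ and forgetting factor $\lambda=1-\mu$ is given by

$$R(t)=\lambda R(t-1)+\mu\varphi(t)\varphi^{\mathrm T}(t),\qquad P(t)=R^{-1}(t) \tag{2}$$

$$R(t)\hat\theta(t)=\lambda R(t-1)\hat\theta(t-1)+\mu\varphi(t)y(t) \tag{3}$$

Theorem 3 of Guo, Ljung and Priouret [1] bounds its error without any independence, martingale or mixing assumption. The disturbances enter only through the constants

$$c_r(x)=\sup_{m\ge0,\ n\ge1}n^{-1/2}\Big\|\sum_{i=m+1}^{m+n}x(i)\Big\|_r$$

where $\|\cdot\|_r$ is the $L_r$-norm. Our question is what accuracy these hypotheses permit.

Fix $q\in(1,\infty]$ and $r\in[2,\infty)$ with $1/p\triangleq1/q+1/r\le1$, and positive constants $K,B,\sigma,\gamma,\mu_0$. Start RLS at $R(0)=BI$, $\hat\theta(0)=0$. Let $\mathcal C$ be the class of models (1) with $\|\theta(0)\|_r<\infty$ and

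- (C1) $\|P(t)\|_q\le K$ for all $t\ge0$ and $\mu\in(0,\mu_0]$;
- (C2) $c_r(\varphi e)\le\sigma$;
- (C3) $Ew(t)=0$, $c_r(w)\le1$ and $c_{2r}(w)\le2$;
- (C4) $\|\varphi(t)\|_{4r}^2\le B$ for all $t$.

These are the hypotheses of that theorem for centred drift, with the scale of $w$ fixed. The product $\kappa\triangleq KB\ge1$ serves as a condition number. Throughout we assume slow variation, in the sense that

$$\nu\triangleq B\gamma/\sigma\le\mu_0\le\tfrac12 \tag{4}$$

An estimator $\check\theta(t)$ is any measurable function of $\{\varphi(i),y(i),\ i\le t\}$. It may depend on the constants of the class. Put

$$\mathcal E(\check\theta)=\sup_{\mathcal C}\ \limsup_{t\to\infty}\|\check\theta(t)-\theta(t)\|_p^2,\qquad \mathcal E^*=\inf_{\check\theta}\mathcal E(\check\theta)$$

Reference 1 gives $\mathcal E(\hat\theta_\mu)\le(2K\sigma\sqrt\mu+4\kappa\gamma/\sqrt\mu)^2$. The best order of this bound is $K\sigma\gamma\kappa$, reached at $\mu=\nu$. For $d\ge2$ and large κ we shall prove that

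$$\inf_\mu\mathcal E(\hat\theta_\mu)\asymp K\sigma\gamma\sqrt\kappa,\qquad \mathcal E^*\asymp K\sigma\gamma\log\kappa$$

with constants depending only on $d$ and $r$. For $r=2$, $\kappa\to\infty$ and $\mu_0\to0$, the constant in the second relation is $1/\pi$.

The analysis of Reference 1 was extended to general tracking algorithms by Guo [2] and Guo and Ljung [3], and recently to momentum LMS by Jin, Zheng and Guo [4]. Lower bounds for all estimators are available in other settings. Examples are Ravikanth and Meyn [5] for stochastic parameter models, Moulines, Priouret and Roueff [6] for smoothly varying autoregressions, Jacobsen and Cutkosky [7] for dynamic regret, and Reference 8 for drift of bounded speed in independent Gaussian noise. We know of no earlier determination of the minimax error for the class $\mathcal C$.

The logarithm has a classical origin. By (C2) and (C3), the accumulated noise and the parameter are both Hölder continuous of order $1/2$ in $L_r$. This is the critical case of Young's integral [9], in which trigonometric series can make the integral of one path against the other diverge; see also Lyons [10]. We borrow such series, and show that suitable regressors turn their integral into a constant offset of the parameter that cannot be seen in the data.

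Section 2 gives the lower bound, Section 3 a matching estimator, and Section 4 the result for RLS. We write $\|\cdot\|$ for the Euclidean or operator norm and $u_1,\dots,u_d$ for the coordinate vectors. Logarithms are natural.

## 2. A LOWER BOUND FOR ALL ESTIMATORS

Let $d\ge2$, $h=d+1$ and $s=K^{-1}(1-\mu_0)^{-d}$, so that $1\le Ks\le2^d$. Call a regressor sequence *cyclic* if

$$\varphi(mh+j)=\sqrt{hs}\,u_j,\qquad 1\le j\le d,\quad m\ge0$$

The regressors at the *free times* $h,2h,\dots$ are unrestricted.

**Lemma 1**

Let $\kappa\ge h2^d$. Then $hs\le B$, and every cyclic sequence satisfies (C1). More precisely, for any $\mu\in(0,1)$, the diagonal matrix $D(t)$ obtained from (2) by setting the free regressors to zero satisfies

$$R(t)\ge D(t)\ge s\lambda^dI,\qquad \limsup_t\|D(t)\|\le hs$$

*Proof.* We have $hs\le h2^d/K\le B$. The recursion for each diagonal entry of $D$ has a periodic solution with values $\mu hs\lambda^j/(1-\lambda^h)$, $0\le j\le d$. These lie in $[s\lambda^d,hs]$, because $\mu\le1-\lambda^h\le h\mu$. The actual entry starts at $B\ge hs$, so it exceeds the periodic solution by a non-negative multiple of $\lambda^t$. Finally, $s\lambda^d\ge1/K$ for $\mu\le\mu_0$. □

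We now construct the unfavourable model. Take constants $\varepsilon\in(0,\frac12)$, $\eta>0$ and $c>0$, and define

$$\omega_*=\frac{s\gamma}{\sigma},\qquad J=\Big\lfloor\frac{(1-2\varepsilon)\log\kappa}{\eta}\Big\rfloor,\qquad \omega_j=\omega_*\kappa^{\varepsilon}\mathrm e^{\eta j},\quad 0\le j<J$$

Let $U_j$ be uniform on $[0,2\pi)$ and let $\chi$ be a fair sign, all independent. Put

$$x(t)=c\gamma\sum_j\omega_j^{-1/2}\cos(\omega_jt+U_j),\qquad z(t)=c\sigma\sum_j\omega_j^{1/2}\cos(\omega_jt+U_j)$$

$$a=\tfrac12c^2\sigma\gamma J,\qquad A=\sqrt{(1-\varepsilon)a/s} \tag{5}$$

Here $a$ is the time average of $xz$, to which every frequency contributes equally. Define

$$\theta(t)=\chi\,[x(t)u_1+Au_2],\qquad v(t)=h\Big[z(t)u_1-\Big(sA+\frac{x(t)z(t)-a}{A}\Big)u_2\Big] \tag{6}$$

Then $v^{\mathrm T}(t)\theta(t)=\chi h(a-sA^2)=\chi h\varepsilon a$. Let the regressors be cyclic, and set

$$\varphi(mh)=\frac{v(mh-1)}{\sqrt{h\varepsilon a}}\quad(m\ge1),\qquad e(t)=-\varphi^{\mathrm T}(t)\theta(t-1)\quad(t\ge1) \tag{7}$$

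Consequently

$$y(t)\equiv0,\qquad \varphi(mh)e(mh)=-\chi v(mh-1) \tag{8}$$

The offset $A$ adds $-\chi hsAu_2$ to the sum of $\varphi e$ once in every cycle. By itself this would violate (C2). The free regressor cancels it and leaves only oscillating terms.

Call $(\varepsilon,\eta,c)$ *admissible* if, for every finite positive geometric sequence $\{\omega_j\}$ of ratio $\mathrm e^\eta$, every $l\ge1$ and all deterministic phases $\psi_j$, the sum

$$X=2c\sum_j\omega_j^{-1/2}\sin(\omega_jl/2)\cos(U_j+\psi_j) \tag{9}$$

satisfies $\|X\|_r\le(1-\varepsilon)\sqrt l$ and $\|X\|_{2r}\le2\sqrt l$.

**Lemma 2**

If $(\varepsilon,\eta,c)$ is admissible, the model (6), (7) belongs to $\mathcal C$ for all κ above a threshold depending only on $d,\varepsilon,\eta,c$.

The verification is in Appendix I.

**Theorem 1**

Let $d\ge2$ and let (4) hold. There are an absolute constant $C_0>0$ and a threshold $\kappa_0(d)$ such that

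$$\mathcal E^*\ge C_0(1-\mu_0)^dK\sigma\gamma\log\kappa,\qquad \kappa\ge\kappa_0 \tag{10}$$

If $r=2$, then $C_0$ may be any number below $1/\pi$, with $\kappa_0$ depending on $d$ and $C_0$.

*Proof.* We use the standard two-point argument. In the model above, the entire record $\{\varphi(t),y(t)\}$ is independent of $\chi$. Hence for every estimator and every $t$,

$$\|\check\theta(t)-\theta(t)\|_p\ge\tfrac12E\big[\,|\check\theta_2(t)-A|+|\check\theta_2(t)+A|\,\big]\ge A$$

For an admissible triple and large κ, Lemma 2 and (5) therefore give

$$\mathcal E^*\ge\tfrac12(1-\varepsilon)c^2J\,(1-\mu_0)^dK\sigma\gamma \tag{11}$$

First take $(\varepsilon,\eta,c)=(\frac14,1,\frac1{11})$. Splitting (9) at $\omega_j=1/l$, we obtain the pathwise bound

$$|X|\le c\sum_j\min\{2\omega_j^{-1/2},\,l\omega_j^{1/2}\}\le\frac{3c\sqrt l}{1-\mathrm e^{-1/2}}\le\tfrac34\sqrt l$$

This triple is thus admissible for every $r$, and (10) follows.

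Now let $r=2$ and $\varepsilon\in(0,\frac12)$. With $G(\tau)=\mathrm e^{-\tau}(1-\cos\mathrm e^\tau)$, independence gives

$$\|X\|_2^2=c^2l\sum_jG(\log(\omega_jl))$$

The function $G$ is continuous, satisfies $0\le G(\tau)\le2\mathrm e^{-|\tau|}$, and has integral $\int_0^\infty(1-\cos\omega)\,\omega^{-2}\,\mathrm d\omega=\pi/2$. Its Riemann sums therefore converge uniformly in the offset. Choose $\eta$ so small that

$$\sup_\tau\ \eta\sum_{j\in\mathbb Z}G(\tau+\eta j)\le\frac{\pi}{2(1-\varepsilon)}$$

and put $c^2=2\eta(1-\varepsilon)^3/\pi$. Then $\|X\|_2\le(1-\varepsilon)\sqrt l$. The summands of $X$ are independent and centred with kurtosis $3/2$, so $EX^4\le3(EX^2)^2$. The triple is admissible.

The coefficient in (11) is now $\frac12(1-\varepsilon)c^2J=(1-\varepsilon)^4\eta J/\pi$, and $\eta J/\log\kappa\to1-2\varepsilon$. Taking $\varepsilon$ small proves the last assertion. □

*Remarks and discussion*

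(a) The lower bound holds at every time, even for an estimator that sees all future data.

(b) The logarithm is due to the generality of (C2) and (C3). To see this, consider cyclic predictable regressors with $\|\varphi(t)\|^2\le B$. Suppose that $\varphi e$ and $w$ are martingale differences with second moments at most $\sigma^2$ and $1$. The error of LMS with step $g=\gamma/\sigma$ obeys

$$\tilde\theta(t)=[I-g\varphi(t)\varphi^{\mathrm T}(t)]\tilde\theta(t-1)-g\varphi(t)e(t)+\gamma w(t)$$

By (4) each matrix here is a contraction, and the $d$ deterministic ones in a cycle multiply to $(1-ghs)I$. Orthogonality gives

$$E\|\tilde\theta(mh+h)\|^2\le(1-ghs)^2E\|\tilde\theta(mh)\|^2+4h\gamma^2$$

Thus $\limsup_tE\|\tilde\theta(t)\|^2\le4\sigma\gamma/s+4h\gamma^2\le8K\sigma\gamma$, whatever the value of κ.

## 3. AN ESTIMATOR THAT ATTAINS THE BOUND

In this section $C$ denotes absolute constants. As in Reference 1, we begin with the RLS error multiplied by $R(t)$. We measure its drift part in the norm defined by $P(t)$.

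**Lemma 3**

For every model in $\mathcal C$ and every $\mu\in(0,1)$, we have $R(t)[\hat\theta(t)-\theta(t)]=\xi(t)+b(t)$, where

$$c_r(\xi)\le\sigma,\qquad\|\xi(t)\|_r\le\sigma\sqrt\mu,\qquad\limsup_t\|P^{1/2}(t)b(t)\|_r\le2\gamma\sqrt{B/\mu}$$

*Proof.* By (1)–(3) the identity holds with

$$\xi(t)=\mu\sum_{k=1}^t\lambda^{t-k}\varphi(k)e(k)$$

$$b(t)=-\lambda^tB\theta(t)+\mu\sum_{k=1}^t\lambda^{t-k}\varphi(k)\varphi^{\mathrm T}(k)[\theta(k-1)-\theta(t)]$$

Extend $\varphi e$ by zero to $k\le0$. Then $\xi$ is a convex combination of its shifts, so $c_r(\xi)\le\sigma$. Also

$$\xi(t)=\mu^2\sum_{m\ge1}\lambda^{m-1}\sum_{k=t-m+1}^t\varphi(k)e(k)$$

and $\sum_m\mu\lambda^{m-1}\sqrt m\le\mu^{-1/2}$ by Jensen's inequality. This gives the second bound.

For any vector $f$, the Schwarz inequality yields $(f^{\mathrm T}b(t))^2\le(f^{\mathrm T}R(t)f)\,S(t)$, where

$$S(t)=\lambda^tB\|\theta(t)\|^2+\mu\sum_{k=1}^t\lambda^{t-k}\|\varphi(k)\|^2\|\theta(t)-\theta(k-1)\|^2$$

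Taking $f=Pb$ shows that $b^{\mathrm T}Pb\le S$. The first term of $S(t)$ tends to zero in $L_{r/2}$, since $\|\theta(t)\|_r=O(\sqrt t)$. By (C3), (C4) and Hölder's inequality, the second has $L_{r/2}$-norm at most $4B\gamma^2\mu\sum_{j\ge0}(j+1)\lambda^j=4B\gamma^2/\mu$. □

For a sequence $f_1,\dots,f_n$ write

$$\langle f\rangle=\frac1n\sum_{i=1}^nf_i,\qquad f[k]=\frac1n\sum_{i=1}^nf_i\zeta^{-ki},\qquad\Omega_k=2|\sin(\pi k/n)|$$

where $\zeta=\exp(2\pi\sqrt{-1}/n)$. The constant $1/\pi$ comes from the following lemma, proved in Appendix II.

**Lemma 4**

Let $M,n$ be integers with $2\le2M\le n$. Suppose that for each $m$, every sum of $m$ consecutive terms of $f_1,\dots,f_n$ has $L_r$-norm at most $\sqrt m$. Then

$$N(f)\triangleq\sum_{0<|k|<M}\frac{\|f[k]\|^2}{\Omega_k}\quad\text{satisfies}\quad\|N(f)\|_{r/2}\le\frac1\pi\log M+C$$

Our estimator fits a trajectory to the output of a short-memory RLS filter. Basis-function fitting and the post-processing of preliminary estimates are established ideas [11, 12]. The essential choice here is the penalty, a Sobolev norm of order $1/2$.

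Run RLS with gain $\nu$, and put

$$n=\lceil K\sigma/\gamma\rceil=\lceil\kappa/\nu\rceil,\qquad M=\lfloor\kappa\rfloor,\qquad\rho=\sigma/\gamma$$

Then $2M\le n$ and $n/M\le4/\nu$. At time $t\ge n$, a subscript $i$ denotes the value at time $t-n+i$. Consider the real trajectories and penalty

$$x_i=g+\frac in\,g_0+\sum_{0<|k|<M}g_k\zeta^{ki},\qquad H(x)=\frac{\|g_0\|^2}n+\sum_{0<|k|<M}\Omega_k\|g_k\|^2 \tag{12}$$

where $g,g_0\in\mathbb R^d$ and $g_{-k}=\overline{g_k}\in\mathbb C^d$. The coefficients are determined by $x$, since $x[M]$ determines $g_0$. Define

$$\hat x=\operatorname*{argmin}_x\big\{\langle(\hat\theta-x)^{\mathrm T}R(\hat\theta-x)\rangle+\rho H(x)\big\},\qquad\check\theta(t)=\langle\hat x\rangle \tag{13}$$

The criterion is a strictly convex quadratic. For $t<n$ set $\check\theta(t)=0$.

**Theorem 2**

Under (4), for every $d\ge1$ and $\kappa\ge1$, the estimator (13) satisfies

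$$\mathcal E(\check\theta)\le K\sigma\gamma\big(\sqrt{\pi^{-1}\log\kappa}+C\big)^2$$

*Proof.* Write $\Lambda=\pi^{-1}\log\kappa+C$, with $C$ sufficiently large.

*Step 1: a comparison trajectory.* Put $g_0^\circ=\theta_n-\theta_0$ and $\beta_i=\theta_i-(i/n)g_0^\circ$. Since $\beta_0=\beta_n$, we may extend $\beta$ periodically. Its increments are $\gamma w_i-g_0^\circ/n$. Hence $\|\beta[k]\|=\gamma\|w[k]\|/\Omega_k$ for $0<|k|<M$. By (C3), allowing for one wrap-around,

$$\|\beta_i-\beta_{i-j}\|_{2r}\le2\gamma\sqrt{2|j|}+2\gamma|j|/\sqrt n\le5\gamma\sqrt{|j|},\qquad|j|\le n/2$$

For $-n/2<j\le n/2$ let

$$F(j)=\frac1n\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)\zeta^{kj}=\frac{\sin^2(\pi Mj/n)}{nM\sin^2(\pi j/n)}$$

be Fejér's kernel. It is non-negative, sums to one, and is at most $n/(4Mj^2)$ for $j\ne0$. Splitting at $|j|=n/M$ gives $\sum_jF(j)\sqrt{|j|}\le C\sqrt{n/M}$.

The trajectory $x_i^\circ=(i/n)g_0^\circ+\sum_jF(j)\beta_{i-j}$ has the form (12), with $g_k=(1-|k|/M)\beta[k]$. It satisfies

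$$\langle x^\circ\rangle=\langle\theta\rangle,\qquad\|\theta_i-x_i^\circ\|_{2r}\le C\gamma/\sqrt\nu \tag{14}$$

Also $H(x^\circ)\le\|g_0^\circ\|^2/n+\gamma^2N(w)$. By Lemma 4, $W\triangleq H(x^\circ)^{1/2}$ therefore satisfies

$$\|W\|_r\le\gamma\sqrt\Lambda \tag{15}$$

*Step 2: the disturbance terms.* Put $\ell_i=(2i-n-1)/(2n)$ and

$$Z^2=n\|\langle\ell\xi\rangle\|^2+N(\xi),\qquad Q=\langle b^{\mathrm T}Pb\rangle^{1/2}+\langle(\theta-x^\circ)^{\mathrm T}R(\theta-x^\circ)\rangle^{1/2}$$

Summation by parts and $c_r(\xi)\le\sigma$ give $\|\sum_i\ell_i\xi_i\|_r\le2\sigma\sqrt n$. By (2) and (C4), $\|R_i\|_r\le B$. Lemmas 3 and 4, together with (14) and $B\gamma^2/\nu=\sigma\gamma$, now give

$$\|Z\|_r\le\sigma\sqrt\Lambda,\qquad\limsup_t\|Q\|_r\le C\sqrt{\sigma\gamma} \tag{16}$$

*Step 3: a pathwise inequality.* Let

$$\Delta=\hat x-x^\circ,\qquad U^2=\langle\Delta^{\mathrm T}R\Delta\rangle,\qquad V^2=H(\Delta),\qquad\Pi=\langle\|P\|\rangle$$

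Then $\|\langle\Delta\rangle\|\le\Pi^{1/2}U$, and $\|\Pi\|_q\le K$ because $\nu\le\mu_0$. Differentiating the criterion (13) at $\hat x$ in the direction $\Delta$ yields

$$U^2+\rho V^2=\langle\Delta^{\mathrm T}\xi\rangle+\langle\Delta^{\mathrm T}[b+R(\theta-x^\circ)]\rangle-\rho H(\Delta,x^\circ)$$

where $H(\cdot,\cdot)$ is the bilinear form of $H$. The last two terms are at most $UQ$ and $\rho VW$.

If $g_0,g_k$ are the coefficients of $\Delta$, then $\Delta_i-\langle\Delta\rangle=\ell_ig_0+\sum_kg_k\zeta^{ki}$. By the Schwarz inequality the first term is at most $\Pi^{1/2}U\|\langle\xi\rangle\|+VZ$. Maximizing over $V$, we get

$$U^2\le U\big(Q+\Pi^{1/2}\|\langle\xi\rangle\|\big)+\frac{(Z+\rho W)^2}{4\rho}$$

and hence

$$\|\langle\Delta\rangle\|\le\Pi\|\langle\xi\rangle\|+\Pi^{1/2}Q+\Pi^{1/2}\,\frac{Z+\rho W}{2\sqrt\rho}$$

Hölder's inequality, (15) and (16) give

$$\limsup_t\|\langle\Delta\rangle\|_p\le K\sigma/\sqrt n+C\sqrt{K\sigma\gamma}+\sqrt{K\sigma\gamma\Lambda}$$

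By (14), $\check\theta(t)-\theta(t)=\langle\Delta\rangle+\langle\theta\rangle-\theta_n$, and by (C3), $\|\langle\theta\rangle-\theta_n\|_r\le\gamma\sqrt n$. Both $K\sigma/\sqrt n$ and $\gamma\sqrt n$ are at most $\sqrt{2K\sigma\gamma}$. The theorem follows. □

The two theorems together identify the minimax error.

**Theorem 3**

Let $d\ge2$ and let (4) hold. For $\kappa\ge\kappa_0(d)$, the ratio $\mathcal E^*/(K\sigma\gamma\log\kappa)$ lies between two positive constants depending only on $d$. If $r=2$ and $d$ is fixed, then

$$\frac{\mathcal E^*}{K\sigma\gamma\log\kappa}\longrightarrow\frac1\pi\qquad\text{as }\kappa\to\infty\text{ and }\mu_0\to0$$

uniformly in the remaining constants.

*Remarks and discussion*

(a) For $r=2$ and $q=\infty$, $\mathcal E^*$ is the minimax mean square error.

(b) Fix $d\ge2$ and $K,\sigma,\mu_0$, and take the largest regressor bound allowed by (4), namely $B=\mu_0\sigma/\gamma$. Then $\mathcal E^*\asymp\gamma\log(1/\gamma)$ as $\gamma\to0$. The familiar order $\gamma$ is thus unattainable uniformly in the size of the regressors.

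(c) For $d=1$ there is no logarithm. Since $1/\langle R\rangle\le\Pi$, the estimator $\langle R\hat\theta\rangle/\langle R\rangle$ has error at most

$$\max_i|\theta_i-\theta_n|+\Pi|\langle\xi\rangle|+\Pi^{1/2}Q$$

By dyadic decomposition and (C3), the maximum has $L_{2r}$-norm at most $\sum_{2^j\le n}(n2^{-j})^{1/(2r)}\,2\gamma2^{j/2}\le C\gamma\sqrt n$. Hence $\mathcal E^*\le CK\sigma\gamma$.

## 4. THE WORST-CASE ERROR OF RLS

**Theorem 4**

Let (4) hold.

(i) For $\mu\le\mu_0$,

$$\mathcal E(\hat\theta_\mu)\le\big(K\sigma\sqrt\mu+2\gamma\sqrt{\kappa/\mu}\big)^2$$

(ii) If $d\ge2$ and $\kappa\ge(d+1)2^d$, there is $C_1=C_1(d,r)>0$ such that for every $\mu\in(0,1)$,

$$\mathcal E(\hat\theta_\mu)\ge C_1\big(K^2\sigma^2\mu+\kappa\gamma^2/\mu\big)$$

Consequently, under the conditions of (ii),

$$2C_1K\sigma\gamma\sqrt\kappa\le\inf_\mu\mathcal E(\hat\theta_\mu)\le9K\sigma\gamma\sqrt\kappa$$

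*Proof.* Write $\hat\theta-\theta=P\xi+P^{1/2}(P^{1/2}b)$. Then (i) follows from Lemma 3 and Hölder's inequality. The choice $\mu=\nu/\sqrt\kappa$ gives the final upper bound.

For (ii) we use two models with deterministic cyclic regressors and $\theta(0)=0$, driven by independent fair signs $\chi(t)$. Khintchine's inequalities state that $\|\sum\chi(i)f_i\|_m\le(m\sum\|f_i\|^2)^{1/2}$ for deterministic vectors $f_i$ and $m\ge2$, and that the $L_1$-norm of a scalar sum of this kind is at least $3^{-1/2}$ times its $L_2$-norm. The first inequality and Lemma 1 put both models below in $\mathcal C$. By the second, it suffices to bound a variance from below. The symbols $\gtrsim$ and $\lesssim$ hide constants depending only on $d$ and $r$.

*Noise.* Take $w=0$, zero free regressors, and $e(t)=\sigma\chi(t)/\sqrt{rhs}$. Along $t\equiv1\pmod h$, the variance of $\hat\theta_1(t)$ tends to

$$\frac{\sigma^2}{rh^2s^2}\,\frac{1-\lambda^h}{1+\lambda^h}\gtrsim K^2\sigma^2\mu$$

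This proves (ii) for $\mu>\frac12$, since (4) then gives $\kappa\gamma^2/\mu\le K^2\sigma^2\mu$.

*Drift.* Let $\mu\le\frac12$, $e=0$ and $w(t)=\chi(t)u_1/\sqrt{2r}$. The free regressors equal $\sqrt{B/2}\,u_1$, except during episodes of $L=\lceil1/\mu\rceil$ consecutive free times, when they equal $\sqrt{B/2}\,(u_1+\kappa^{-1/2}u_2)$. Let the gaps between episodes tend to infinity. By (1)–(3),

$$\theta(t)-\hat\theta(t)=\gamma\sum_{k=1}^t\lambda^{t-k}P(t)R(k)w(k) \tag{17}$$

Let $t\to\infty$ through the last times of the episodes. Lemma 1 and $(1-\mu)^{1/\mu}\ge\frac14$ give, eventually,

$$R_{11}(t)\le B,\qquad R_{22}(t)\lesssim1/K,\qquad R_{21}(t)\ge\tfrac12B\kappa^{-1/2}\mu L\lambda^{h(L-1)}\gtrsim B\kappa^{-1/2}$$

Outside its leading $2\times2$ block, $R(t)$ is diagonal. Therefore

$$|P_{21}(t)|\ge\frac{R_{21}(t)}{R_{11}(t)R_{22}(t)}\gtrsim K\kappa^{-1/2}$$

Fix $j\ge0$ and put $k=t-hL-j$, a time before the episode. Then $R_{21}(k)\to0$ and $\liminf R_{11}(k)\ge B\lambda^d/(2h)$, while $P(t)$ stays bounded. Hence

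$$\liminf|[P(t)R(k)]_{21}|\gtrsim\sqrt\kappa$$

with a constant independent of $j$. Also $\lambda^{t-k}\ge8^{-h}\lambda^j$. By Fatou's lemma, the lower limit of the variance of the second coordinate of (17) is $\gtrsim\kappa\gamma^2\sum_j\lambda^{2j}\gtrsim\kappa\gamma^2/\mu$.

The worse of the two models gives (ii). The final lower bound follows by the arithmetic–geometric mean inequality. □

## 5. CONCLUSIONS

For slow variation, $d\ge2$ and large κ, the factor κ in the tuned bound of Reference 1 can be reduced to $\sqrt\kappa$ for RLS, and no further. This remains so even with deterministic regressors and independent disturbances. A different estimator reduces the factor to $\log\kappa$, which is optimal over the class $\mathcal C$.

The sharp constant $1/\pi$ has been established for $r=2$ in the limit $\kappa\to\infty$, $\mu_0\to0$. For $r>2$ we have determined only the order. The estimator (13) also uses $K,B,\sigma,\gamma$ and stores a window of past estimates. We leave open whether the same accuracy is possible with memory independent of κ.

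## APPENDIX I: PROOF OF LEMMA 2

All $O$-terms are pathwise, with constants depending only on $d,\varepsilon,\eta,c$. By (4), $\omega_*=s\nu/B\le2^d/\kappa$. Thus

$$\omega_0=\omega_*\kappa^\varepsilon,\qquad\max_j\omega_j\le\omega_*\kappa^{1-\varepsilon}\le2^d\kappa^{-\varepsilon} \tag{18}$$

Take κ so large that $J\ge1$, $2\max_j\omega_j\le\pi/h$, and Lemma 1 applies. This gives (C1).

*Condition (C3).* The difference $x(t+l)-x(t)$ equals $\gamma X$ for a sum $X$ of the form (9). Admissibility gives both norm bounds, and the sign $\chi$ gives $Ew(t)=0$.

*Condition (C4).* Only the free times need checking. Summing geometric series, we find

$$x^2=O(\gamma^2/\omega_0)=O(A^2\kappa^{-\varepsilon}),\qquad z^2=O(\sigma^2\omega_*\kappa^{1-\varepsilon})=O(sa\kappa^{1-\varepsilon})$$

Both $s^2A^2$ and $a^2/A^2$ are $O(sa)$. Hence $\|v\|^2=O(sa\kappa^{1-\varepsilon})$, and

$$\|\varphi(mh)\|^2=O(s\kappa^{1-\varepsilon})=O(B\kappa^{-\varepsilon})$$

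This is at most $B$ for large κ.

*Condition (C2).* Fix an interval of $l\ge1$ times. Let $I_j$ be the set of its members congruent to $j$ modulo $h$. By (6)–(8), the sum of $-\chi\varphi(t)e(t)$ over the interval is $(S_1+S_2)u_1+(S_3-S_4)u_2$, where

$$S_1=h\sum_{t\in I_0}z(t-1),\qquad S_2=hs\sum_{t\in I_1}x(t-1)$$

$$S_3=hsA(|I_2|-|I_0|),\qquad S_4=\frac hA\sum_{t\in I_0}[x(t-1)z(t-1)-a]$$

For $0<\omega\le\pi/h$ and $m=|I_j|$,

$$h\sum_{t\in I_j}\cos(\omega t+\psi)=\frac{h\sin(mh\omega/2)}{\sin(h\omega/2)}\cos(\psi+\psi') \tag{19}$$

where $\psi'$ does not depend on $\psi$. The fraction has two properties.

- It equals $2\omega^{-1}\sin(\omega l/2)+O(1)$, because $|mh-l|\le h$.
- Its modulus is at most $\min\{hl,\pi/\omega\}=O(\sqrt{l/\omega})$.

The first property and (18) give, for a sum $X$ of the form (9),

$$S_1=\sigma X+O\Big(\sigma\sum_j\omega_j^{1/2}\Big)=\sigma X+O(\sigma\kappa^{-\varepsilon/2})$$

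The second gives

$$S_2=O\Big(s\gamma\sqrt l\sum_j\omega_j^{-1}\Big)=O(\sigma\kappa^{-\varepsilon}\sqrt l)$$

Next, $S_3^2\le h^2sa=O(\sigma^2\omega_*J)=O(\sigma^2J/\kappa)$.

Finally, expand $xz$ by the product formula for cosines. The constant terms sum to $a$. Each pair $(j,k)$ contributes at most two other sinusoids, of amplitude $\frac12c^2\sigma\gamma(\omega_k/\omega_j)^{1/2}$. Their frequencies are $\omega_j+\omega_k$ and, if $j\ne k$, $|\omega_j-\omega_k|$. Both lie in $[(1-\mathrm e^{-\eta})\omega_k,\ \pi/h]$. By (19),

$$S_4=O\Big(\frac{\sigma\gamma\sqrt l}{A}\sum_{j,k}\omega_j^{-1/2}\Big)=O\Big(\frac{\sigma\gamma J\sqrt l}{A\sqrt{\omega_0}}\Big)=O\big(\sigma\kappa^{-\varepsilon/2}\sqrt{Jl}\big)$$

Since $J=O(\log\kappa)$, admissibility yields

$$c_r(\varphi e)\le\sigma\big[1-\varepsilon+O(\kappa^{-\varepsilon/2}\sqrt{\log\kappa})\big]$$

which is at most $\sigma$ for large κ. □

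## APPENDIX II: PROOF OF LEMMA 4

The Fourier series of $|\sin\tau|$ can be written as

$$|\sin\tau|=\frac8\pi\sum_{m\ge1}\frac{\sin^2m\tau}{4m^2-1}$$

Dividing by $2\sin^2\tau$ and putting $\tau=\pi k/n$, we obtain

$$N(f)=\sum_{m\ge1}\frac{4T_m}{\pi(4m^2-1)},\qquad T_m=\sum_{0<|k|<M}\|f[k]\|^2\,\frac{\sin^2(\pi km/n)}{\sin^2(\pi k/n)} \tag{20}$$

The frequencies in $T_m$ are distinct modulo $n$. Parseval's identity therefore gives, with indices taken modulo $n$,

$$T_m\le\frac1n\sum_{i=1}^n\|f_{i+1}+\dots+f_{i+m}\|^2$$

Let $m\le n$. At most $m$ of these sums wrap around, and each of those has squared $L_r$-norm at most $2m$. The others have squared norm at most $m$. By Minkowski's inequality,

$$\|T_m\|_{r/2}\le m+m^2/n,\qquad m\le n \tag{21}$$

Since $T_m$ has period $n$ in $m$, also $\|T_m\|_{r/2}\le2n$ for all $m$.

Let $L=\lfloor n/(2M)\rfloor$, so that $L\ge1$ and $n/L\le4M$. For $m\le L$ and $\tau=\pi|k|/n$ with $|k|<M$, we have $L\tau\le\pi/2$. Hence

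$$\sin m\tau\le m\tau\le\frac{\pi m}{2L}\sin L\tau$$

Thus $T_m\le(\pi m/2L)^2T_L$, and (21) gives $\|T_m\|_{r/2}\le5m^2/L$.

In (20), the ranges $m\le L$ and $m>n$ therefore contribute at most an absolute constant. By (21), the remaining range contributes at most

$$\frac1\pi\sum_{L<m\le n}\frac{m+m^2/n}{m^2-1/4}\le\frac1\pi\log\frac nL+C\le\frac1\pi\log(4M)+C$$

This proves the lemma. □

## REFERENCES

1. Guo, L., L. Ljung and P. Priouret, 'Performance analysis of the forgetting factor RLS algorithm', *Int. J. Adapt. Control Signal Process.*, **7**, 525–537 (1993).
2. Guo, L., 'Stability of recursive stochastic tracking algorithms', *SIAM J. Control Optim.*, **32**, 1195–1225 (1994).
3. Guo, L., and L. Ljung, 'Performance analysis of general tracking algorithms', *IEEE Trans. Automatic Control*, **40**, 1388–1402 (1995).
4. Jin, Y., X. Zheng and L. Guo, 'Momentum LMS theory beyond stationarity: stability, tracking, and regret', arXiv:2602.11995 (2026).
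5. Ravikanth, R., and S. P. Meyn, 'Bounds on achievable performance in the identification and adaptive control of time-varying systems', *IEEE Trans. Automatic Control*, **44**, 670–682 (1999).
6. Moulines, E., P. Priouret and F. Roueff, 'On recursive estimation for time varying autoregressive processes', *Ann. Statist.*, **33**, 2610–2654 (2005).
7. Jacobsen, A., and A. Cutkosky, 'Online linear regression in dynamic environments via discounting', arXiv:2405.19175 (2024).
8. 'Drift, computation, and prediction: toward an optimization foundation for continual learning', arXiv:2612.43520.
9. Young, L. C., 'An inequality of the Hölder type, connected with Stieltjes integration', *Acta Math.*, **67**, 251–282 (1936).
10. Lyons, T., 'On the non-existence of path integrals', *Proc. R. Soc. Lond. A*, **432**, 281–290 (1991).
11. Niedźwiecki, M., *Identification of Time-varying Processes*, Wiley, Chichester, 2000.
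12. Niedźwiecki, M., and T. Kłaput, 'Fast recursive basis function estimators for identification of time-varying processes', *IEEE Trans. Signal Process.*, **50**, 1925–1934 (2002).
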